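# A Uniform Guarantee for Inventory Projection in Nonstationary Dual-Sourcing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a periodic-review inventory system with backlogging, a regular supplier, and a faster supplier that charges a premium. Demands are independent, but their distributions may change arbitrarily over time. We introduce the Balanced Projection (BP) policy, which has no parameters and finds each order from one scalar equation. We prove that its expected cost is at most three times the optimal cost, for all lead times, horizons, initial states and integrable demand distributions. To our knowledge, this is the first constant-factor guarantee for dual sourcing with general lead times and nonstationary demand. The factor three is tight for the policy, and a variant attains the factor two when regular orders may be negative. We also show that, unlike with one supplier, no policy based on demand forecasts alone has a finite guarantee under arbitrary dependence.

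**Key words:** dual-sourcing; inventory; projection policies; approximation algorithms; nonstationary demand

## 1. Introduction

Many firms buy the same item from a cheap, distant source and from a costly, responsive one (Allon and Van Mieghem 2010). The responsive source matters most when demand is changing: a product is being launched or phased out, or a selling season is near (Boute et al. 2022). In these situations a regular order placed months ahead can arrive too late, or it can arrive after expedited units have already covered the demand it was meant for.

This paper treats the standard periodic-review model of this decision, without the usual assumption that demands are identically distributed. Unmet demand is backlogged, costs are linear, and the objective is the expected total cost over a finite horizon.

Optimal orders have a simple form when the two lead times differ by one period (Fukuda 1964). Otherwise they depend on the whole pipeline (Whittemore and Saunders 1977), and the dimension of the dynamic program grows with the lead time difference. Research has therefore concentrated on heuristics and their guarantees. Moradi et al. (2026) propose the Projected Expedited Inventory Position (PEIP) policy. It chooses each regular order by projecting the system forward through the expedited orders that will be placed in the meantime. They prove asymptotic optimality in two regimes. Hu (2026) proves that the better of two other policy families is always within a factor $e/(e-1)$ of optimal.

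These results concern i.i.d. demand and long-run average cost. Their proofs compare steady states or time averages, so they do not apply to a season or a product life cycle. For nonstationary demand, constant-factor policies have long been known for one supplier with backlogging (Levi et al. 2007) or lost sales (Levi et al. 2008). We know of no such policy for two suppliers with general lead times.

We show that inventory projection provides one. The Balanced Projection (BP) policy keeps the projection step of the PEIP policy and replaces its two targets by two cost balances. It expedites until the cost of the expedited order equals the backlog cost that remains. It chooses the regular order so that the projected holding cost of the arriving units equals the projected backlog cost.

Our contributions are as follows.

1. We prove that the BP policy costs at most three times the optimum (Theorem 1). Demands need only be independent and integrable, and holding and backlog rates may vary freely over time. Computing an order requires only the distribution of a scalar Markov chain.
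2. We give a method for comparing a projection policy directly with an optimal policy. It uses a hybrid system that receives the regular orders of the former and the expedited orders of the latter.
3. With the same method, we obtain the factor two when regular orders may be negative (Theorem 2).
4. We show that three is tight for the BP policy and that independence cannot be dropped (Propositions 3 and 4).

Section 2 discusses related work and Section 3 states the model. Section 4 defines the policy. Sections 5 and 6 prove the two guarantees, Section 7 examines their limits, and Section 8 concludes.

## 2. Positioning in the Literature

The best-known dual-sourcing heuristics are the dual-index policy (Veeraraghavan and Scheller-Wolf 2008) and the tailored base-surge policy (Allon and Van Mieghem 2010). Xin and Goldberg (2018) prove that the latter is asymptotically optimal for long regular lead times, and Chen et al. (2026) establish an exponential rate. For Poisson demand, Xin (2022) obtains an asymptotic factor of 1.79 when the lead time difference and the premium grow together. Tong and Xu (2026) improve it to about 1.6. The factor of Hu (2026) holds for all i.i.d. instances, and we do not improve it in that setting. Sun and Van Mieghem (2019) allow nonstationary demand under a robust criterion. Boute et al. (2022) analyze smoothing rules for nonstationary time series.

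Projection policies were introduced for lost-sales systems by van Jaarsveld and Arts (2024) and for dual sourcing by Moradi et al. (2026). We take two ideas from the latter paper. One is to project through future expedited orders. The other is to couple two systems on the same demands and condition on the state at the time of the regular order. There, this conditioning removes a cross term in a comparison with a constant regular order. Here, it leaves a covariance, and the main task is to determine its sign.

Cost balancing, and the marginal holding cost accounting of Lemma 1, are due to Levi et al. (2007). The closest earlier result is the factor two of Levi et al. (2008) for lost sales, which covers independent and certain correlated demands. A lost sale can be viewed as an expedited order that is instantaneous and compulsory (Sheopuri et al. 2010). Their analysis already faces the problem that one does not know, when an order is placed, which of two policies will hold more stock when it arrives. It inspired our treatment of that problem.

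Dual sourcing adds a second control. The optimal policy may backlog where a heuristic expedites, and the resulting surplus can cause holding costs for many periods. Our hybrid system is built to handle this.

The remaining tools are classical. Lemma 3 is a form of the sensitivity results of Zipkin (2008) and Hua et al. (2015), proved by the lattice argument of Topkis (1998). Lemma 4 goes back to Harris (1960), Lehmann (1966) and Tchen (1980). We prove both for completeness. Our expediting rule resembles the memoryless rule of Bansal et al. (2015) for online optimization with switching costs.

## 3. Notation and Problem Formulation

The expedited and regular lead times are integers $0\le l^e<l^r$, and $l=l^r-l^e$. Orders are placed at the start of periods $1,\dots,T$. The demands $D_1,\dots,D_{T+l^e}$ are independent and integrable. Let $\mathcal F_t=\sigma(D_1,\dots,D_{t-1})$. For any sequence we write $D[s,t]=\sum_{k=s}^tD_k$, and empty sums are zero.

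We allow demands to be negative. An order that is outstanding at the start can then be subtracted from the demand of the period in which it arrives. So we lose no generality by starting with an empty pipeline and a net inventory $W_1\in\mathbb R$.

An admissible policy chooses non-negative, integrable, $\mathcal F_t$-measurable orders $Q^e_t$ and $Q^r_t$. We set $Q^r_t=0$ for $t\le0$ and for $t>T-l$. The expedited inventory position is $IP^e_t$ before the expedited order and $Y_t$ after it, where

$$
IP^e_t=W_t+Q^r_{t-l},\qquad Y_t=IP^e_t+Q^e_t,\qquad W_{t+1}=Y_t-D_t. \tag{1}
$$

The net inventory at the end of period $t+l^e$ is $Y_t-D[t,t+l^e]$. It incurs a holding cost $h_t>0$ or a backlog cost $p_t>0$ per unit. We omit the inventory costs of the first $l^e$ periods, which no policy affects.

As usual, the regular price is normalized to zero. An expedited unit ordered in period $t$ costs $c_t$, with $c_1\ge\dots\ge c_T>0$. This includes a constant premium, with or without discounting. Define

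$$
B_t(y)=p_t\,\mathbb E\big[(D[t,t+l^e]-y)^+\big],\qquad
G_t(y)=h_t\,\mathbb E\big[(y-D[t,t+l^e])^+\big]+B_t(y).
$$

The cost of a policy $u$ and the optimal cost are

$$
C^u=\sum_{t=1}^T\mathbb E\big[c_tQ^e_t+G_t(Y_t)\big],\qquad C^*=\inf_u C^u .
$$

We charge each unit its entire future holding cost when it enters the expedited inventory position. Let

$$
H_t(y)=\sum_{k=t}^T h_k\,\mathbb E\big[(y-D[t,k+l^e])^+\big],
$$

and define the marginal holding costs

$$
M^r_t=H_t(IP^e_t)-H_t(W_t),\qquad M^e_t=H_t(Y_t)-H_t(IP^e_t),\qquad M_t=M^r_t+M^e_t .
$$

The functions $H_t$ and $B_t$ are non-negative, convex and Lipschitz. The first is non-decreasing and the second is non-increasing. Put $C_0=H_1(W_1)\ge0$ and

$$
C^u_e=\sum_t\mathbb E[c_tQ^e_t],\qquad C^u_h=\sum_t\mathbb E[M_t],\qquad C^u_b=\sum_t\mathbb E[B_t(Y_t)].
$$

**Lemma 1.** *Every admissible policy $u$ satisfies $C^u=C_0+C^u_e+C^u_h+C^u_b$. If $u'$ is another admissible policy, with positions $Y'_t$, then*

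$$
\sum_{t=1}^T\mathbb E\big[M_t\,\mathbf 1\{Y_t\le Y'_t\}\big]\le C^{u'}_h. \tag{2}
$$

*Proof of Lemma 1.* The cumulative supply $S_t=Y_t+D[1,t-1]$, with $S_0=W_1$, is non-decreasing in $t$, and $W_t=S_{t-1}-D[1,t-1]$. For any events $\mathcal A_t\in\mathcal F_t$, independence gives

$$
\sum_{t}\mathbb E[M_t\mathbf 1_{\mathcal A_t}]
=\sum_{k=1}^T h_k\,\mathbb E\Big[\sum_{t\le k}\mathbf 1_{\mathcal A_t}\int_{S_{t-1}}^{S_t}\mathbf 1\{x>D[1,k+l^e]\}\,dx\Big].
$$

If every $\mathcal A_t$ is the sure event, the inner sum is the integral over $(S_0,S_k]$. The right side is then the expected holding cost less $C_0$, which proves the first claim.

Now take $\mathcal A_t=\{Y_t\le Y'_t\}=\{S_t\le S'_t\}$. The intervals $(S_{t-1},S_t]$ with $t\le k$ for which $\mathcal A_t$ occurs are disjoint subsets of $(S_0,S'_k]$. This proves (2). ∎

## 4. The Balanced Projection Policy

### 4.1. Order Placement Rules

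At expedited inventory position $x$, the BP policy expedites the quantity $e=e_t(x)\ge0$ that solves

$$
c_te+H_t(x+e)-H_t(x)=B_t(x+e). \tag{3}
$$

Let $f_t(x)=x+e_t(x)$ be the resulting position. Unlike an order-up-to rule, (3) removes only part of a shortage. For a large backlog, that part is about $p_t/(c_t+p_t)$.

**Lemma 2.** *Equation (3) has a unique solution $e_t(x)\ge 0$, and $c_te_t(x)\le B_t(f_t(x))$. The function $e_t$ is non-increasing and $f_t$ is non-decreasing. In particular, both are 1-Lipschitz.*

*Proof of Lemma 2.* Subtract the right side of (3) from the left. The difference is continuous and strictly increasing in $e$, non-positive at $e=0$, and unbounded. So there is a unique root, and the inequality holds because $H_t$ is non-decreasing.

For fixed $e\ge0$, the difference is non-decreasing in $x$, because $H_t$ is convex and $B_t$ is non-increasing. Hence $e_t$ is non-increasing. Finally, $y=f_t(x)$ solves

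$$
c_ty+H_t(y)-B_t(y)=c_tx+H_t(x).
$$

Each side is strictly increasing in its argument, so $f_t$ is non-decreasing. ∎

Next consider the regular order that enters the expedited inventory position in period $t>l$. It is placed in period $s=t-l$. By (1),

$$
W_{k+1}=f_k(W_k+Q^r_{k-l})-D_k,\qquad k=s,\dots,t-1. \tag{4}
$$

All regular orders in (4) were placed before period $s$, so the distribution of $W_t$ given $\mathcal F_s$ is known. For $q\ge0$, define

$$
g_t(w,q)=H_t(w+q)-H_t(w)-c_te_t(w+q).
$$

This function is Lipschitz. By convexity and Lemma 2, it is non-decreasing in both arguments. The BP policy takes $Q^r_s$ to be the least $q\ge0$ with

$$
\mathbb E[g_t(W_t,q)\mid\mathcal F_s]=0. \tag{5}
$$

The two rules can be summarized as

$$
c_tQ^e_t+M^e_t=B_t(Y_t)\quad\text{for all }t,\qquad
\mathbb E[M^r_t\mid\mathcal F_{t-l}]=\mathbb E[c_tQ^e_t\mid\mathcal F_{t-l}]\quad\text{for }t>l. \tag{6}
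$$

Together they make the projected marginal holding cost $\mathbb E[M_t\mid\mathcal F_{t-l}]$ equal to the projected backlog cost $\mathbb E[B_t(Y_t)\mid\mathcal F_{t-l}]$.

**Proposition 1.** *Equation (5) always has a non-negative solution, and the BP policy is admissible.*

*Proof of Proposition 1.* Suppose that $W_t$ is integrable. The left side of (5) is continuous and non-decreasing in $q$, and non-positive at $q=0$. Keep only the term $k=t$ in $H_t(w+q)-H_t(w)$, and use $(a+q)^+-a^+\ge q-(-a)^+$. With Lemma 2, this gives

$$
g_t(w,q)\ge h_t\big(q-B_t(w)/p_t\big)-B_t(w).
$$

So the least root exists, is $\mathcal F_s$-measurable, and is at most $(1/h_t+1/p_t)\,\mathbb E[B_t(W_t)\mid\mathcal F_s]$. Thus $Q^r_{t-l}$ is integrable, and so are $Q^e_t$ and $W_{t+1}$. Induction on $t$ completes the proof. ∎

### 4.2. Computational Procedure

Equations (3) and (5) are monotone in one variable and can be solved by bisection. The expectation in (5) requires $l$ steps of the scalar Markov chain (4). The pipeline enters this chain only as a list of known constants.

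It suffices to solve (5) up to an error $\eta$; Remark 1 shows that this adds at most $4T\eta$ to the guarantee. Suppose that each demand lies in an interval of length $\bar d$. The function $g_t$ has Lipschitz constant $K=c_1+h[1,T]$ in $w$.

Round the chain (4) after each step to a grid of mesh $\eta/(Kl)$. Since each $f_k$ is 1-Lipschitz, this changes the left side of (5) by at most $\eta/2$. At each step the rounded chain occupies $O(l+l^2K\bar d/\eta)$ grid points. The work per order is therefore polynomial in the lead time difference.

## 5. A Uniform Guarantee for All Lead Times

This section proves our main result.

**Theorem 1.** *Each of $C^{BP}_e$, $C^{BP}_h$ and $C^{BP}_b$ is at most $C^*-C_0$. Consequently,*

$$
C^{BP}\le 3C^*-2C_0\le 3C^*.
$$

We need one property of optimal policies. Let

$$
A_t=D[1,t-1]-Q^e[1,t]
$$

be the observed demand that has not been covered by expedited orders. Call a policy *monotone* if every $A_t$ is a non-decreasing function of $(D_1,\dots,D_{t-1})$. Under such a policy, one extra unit of demand never raises cumulative expediting by more than one unit. The next lemma is proved in Appendix A.

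**Lemma 3.** *There is a monotone optimal policy. The same holds if regular orders may be negative.*

We also need a correlation inequality. A function $\phi$ on $\mathbb R^2$ is *supermodular* if $\phi(v',n)-\phi(v,n)$ is non-decreasing in $n$ whenever $v'\ge v$.

**Lemma 4.** *Let $\xi=(\xi_1,\dots,\xi_m)$ have independent coordinates, and let $\xi'$ be an independent copy. Let $U$ and $N$ be non-increasing Borel functions with $U(\xi)$ and $N(\xi)$ integrable. If $\phi$ is Borel, supermodular and of at most linear growth, then*

$$
\mathbb E[\phi(U(\xi),N(\xi))]\ge\mathbb E[\phi(U(\xi'),N(\xi))].
$$

*Proof of Lemma 4.* Let $a_k=\mathbb E[\phi(U(\xi'_1,\dots,\xi'_k,\xi_{k+1},\dots,\xi_m),N(\xi))]$. Fix all variables except $\xi_k$ and $\xi'_k$. Write $v(\cdot)$ and $n(\cdot)$ for the two arguments of $\phi$ as functions of their $k$th coordinate. Since $\xi_k$ and $\xi'_k$ are exchangeable, $2(a_{k-1}-a_k)$ is the expectation of

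$$
\phi(v(\xi_k),n(\xi_k))+\phi(v(\xi'_k),n(\xi'_k))-\phi(v(\xi'_k),n(\xi_k))-\phi(v(\xi_k),n(\xi'_k)).
$$

This is non-negative, because $v$ and $n$ are both non-increasing. Hence $a_0\ge a_m$. ∎

We now construct the hybrid system, in enough generality to reuse it in Section 6. Call a policy *reactive* if $Q^e_t=e_t(IP^e_t)$ for functions $e_t\ge0$ with two properties:

- $e_t$ is non-increasing, and $f_t(x)=x+e_t(x)$ is non-decreasing;
- the function $e_t$ is deterministic for $t\le l$, and is determined by $\mathcal F_{t-l}$ for $t>l$.

The BP policy is reactive by Lemma 2.

Run a reactive policy and a monotone policy on the same demands, and mark the variables of the monotone policy with a star. The hybrid system starts from $W_1$. It receives the regular orders of the reactive policy and the expedited orders of the monotone policy. It then applies the reactive expediting rule to obtain an additional quantity $z_t$. Formally, with $Z_t=z[1,t]$,

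$$
X_t=W_1+Q^r[1,t-l]-A^*_t+Z_{t-1},\qquad z_t=e_t(X_t),\qquad \tilde Y_t=X_t+z_t. \tag{7}
$$

Let $U_t=Y^*_t-\tilde Y_t$.

**Lemma 5.** *The following hold, whether or not regular orders may be negative.*

*(a) $\tilde Y_t\ge Y_t$ and $0\le z_t\le Q^e_t$.*

*(b) $\sum_tc_tQ^e_t\le\sum_tc_tQ^{e*}_t+\sum_tc_tz_t$.*

*(c) If $t\le l$, then $U_t\le0$. If $t>l$ and $D_1,\dots,D_{t-l-1}$ are fixed, then $U_t$ and $W_t$ are non-increasing functions of $(D_{t-l},\dots,D_{t-1})$.*

*Proof of Lemma 5.* By (1) and (7), $X_t-IP^e_t=(\tilde Y_{t-1}-Y_{t-1})+Q^{e*}_t$, where the bracket is zero for $t=1$. If the bracket is non-negative, then $X_t\ge IP^e_t$. Applying $f_t$ and $e_t$ gives (a) by induction.

Next, $\tilde Y_t-Y_t=\sum_{k\le t}(Q^{e*}_k+z_k-Q^e_k)$. Summation by parts, with $c_{T+1}=0$, yields

$$
\sum_tc_t(Q^{e*}_t+z_t-Q^e_t)=\sum_t(c_t-c_{t+1})(\tilde Y_t-Y_t)\ge0.
$$

This is (b).

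For (c), the starred expedited orders cancel in $U_t$:

$$
U_t=Q^{r*}[1,t-l]-Q^r[1,t-l]-Z_t. \tag{8}
$$

For $t\le l$, this is $-Z_t\le0$. Let $t>l$ and fix $D_1,\dots,D_{t-l-1}$. This fixes all regular orders in (8), and the functions $e_1,\dots,e_t$. For $k\le t$, put $R_k=W_1+Q^r[1,k-l]$. Then

$$
Z_k=Z_{k-1}+e_k(R_k-A^*_k+Z_{k-1})=f_k(R_k-A^*_k+Z_{k-1})-R_k+A^*_k .
$$

The first expression shows that $Z_k$ is non-decreasing in $A^*_k$. The second shows that it is non-decreasing in $Z_{k-1}$. Since the starred policy is monotone, induction on $k$ shows that $Z_t$ is non-decreasing in the demands. By (8), $U_t$ is non-increasing. The claim for $W_t$ follows from (4). ∎

Part (c) is the reason for the construction. The direct comparison $Y^*_t-Y_t$ is a difference of two monotone functions of demand, so it need not be monotone. The comparison with the hybrid is monotone, which allows us to apply Lemma 4.

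*Proof of Theorem 1.* Couple the BP policy with a monotone optimal policy $u^*$.

*Step 1: a pathwise bound.* We claim that

$$
c_tz_t+M^e_t\le B_t(Y^*_t)+M^e_t\,\mathbf 1\{Y_t\le Y^*_t\}+c_tQ^e_t\,\mathbf 1\{U_t>0\}. \tag{9}
$$

Since $Y_t\le\tilde Y_t$, there are three cases.

- If $Y^*_t<Y_t$, then $c_tz_t+M^e_t\le c_tQ^e_t+M^e_t=B_t(Y_t)\le B_t(Y^*_t)$.
- If $Y_t\le Y^*_t\le\tilde Y_t$, then the first indicator is one. Lemma 2 gives $c_tz_t\le B_t(\tilde Y_t)\le B_t(Y^*_t)$.
- If $\tilde Y_t<Y^*_t$, then both indicators are one, and $z_t\le Q^e_t$.

*Step 2: the projection bounds the last term.* Let $t>l$ and condition on $\mathcal F_{t-l}$. Put

$$
N=g_t(W_t,Q^r_{t-l})=M^r_t-c_tQ^e_t.
$$

By Lemma 5(c) and the monotonicity of $g_t$, both $U_t$ and $N$ are non-increasing in the independent demands $D_{t-l},\dots,D_{t-1}$. Apply Lemma 4 with $\phi(v,n)=n\mathbf 1\{v>0\}$. By (5),

$$
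\mathbb E[N\mathbf 1\{U_t>0\}\mid\mathcal F_{t-l}]\ \ge\ \mathbb P\{U_t>0\mid\mathcal F_{t-l}\}\;\mathbb E[N\mid\mathcal F_{t-l}]=0. \tag{10}
$$

Moreover, $M^r_t\ge0$, and $U_t>0$ implies $Y_t\le Y^*_t$. Therefore

$$
\mathbb E[c_tQ^e_t\mathbf 1\{U_t>0\}]\le\mathbb E[M^r_t\mathbf 1\{Y_t\le Y^*_t\}]. \tag{11}
$$

For $t\le l$, the left side of (11) is zero by Lemma 5(c). So (11) holds for all $t$.

*Step 3: summation.* Use, in order, (6), Lemma 5(b), inequalities (9) and (11), and (2):

$$
\begin{aligned}
C^{BP}_b&=\sum_t\mathbb E[c_tQ^e_t+M^e_t]\\
&\le C^{u^*}_e+\sum_t\mathbb E[c_tz_t+M^e_t]\\
&\le C^{u^*}_e+C^{u^*}_b+\sum_t\mathbb E[M_t\mathbf 1\{Y_t\le Y^*_t\}]\\
&\le C^{u^*}_e+C^{u^*}_b+C^{u^*}_h .
\end{aligned}\tag{12}
$$

The last line equals $C^*-C_0$. The first identity in (6) gives $C^{BP}_e\le C^{BP}_b$. Both identities, together with $M^r_t=0$ for $t\le l$, give $C^{BP}_h\le C^{BP}_b$. The theorem now follows from Lemma 1. ∎

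**Remark 1.** Suppose that admissible regular orders satisfy (5) only up to an absolute error $\eta$. The lower bound in (10) becomes $-\eta$, so $C^{BP}_b\le C^*-C_0+T\eta$. Also $C^{BP}_e\le C^{BP}_b$ and $C^{BP}_h\le C^{BP}_b+T\eta$. The total cost is then at most $3C^*+4T\eta$.

The guarantee improves if one is willing to tune two weights. For $a,b>0$, let $BP(a,b)$ be the BP policy computed with the rates $ah_t$ and $bp_t$, and evaluated at the true rates.

**Corollary 1.** *For any monotone optimal policy $u^*$,*

$$
\inf_{a,b>0}C^{BP(a,b)}\le C_0+\Big(\sqrt{C^{u^*}_e}+\sqrt{C^{u^*}_h}+\sqrt{C^{u^*}_b}\Big)^2 .
$$

*Proof of Corollary 1.* The derivation of (12) uses only that $u^*$ is monotone, so it also holds at the modified rates. Under $BP(a,b)$, each of $C_e$, $aC_h$ and $bC_b$ is therefore at most $C^{u^*}_e+aC^{u^*}_h+bC^{u^*}_b$. Hence

$$
C^{BP(a,b)}-C_0\le(1+1/a+1/b)\big(C^{u^*}_e+aC^{u^*}_h+bC^{u^*}_b\big).
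$$

Take $a=(C^{u^*}_e/C^{u^*}_h)^{1/2}$ and $b=(C^{u^*}_e/C^{u^*}_b)^{1/2}$. If a component is zero, replace it by $\delta>0$ and let $\delta\to0$. ∎

The tuned policy is thus asymptotically optimal along any sequence of instances in which one of the three components dominates the other two.

## 6. A Guarantee of Two When Regular Orders May Be Negative

Suppose now that regular orders may have either sign, so that stock can be returned at the regular price with $l^r$ periods of notice. Expedited orders remain non-negative. Let $C^{**}\le C^*$ be the optimal cost, and assume $T>l$. The regular order can now minimize the projected holding and backlog cost, so only one balance is needed.

The *minimizing projection* (MP) policy works as follows. In periods $t\le l$, it expedites according to (3), with $H_t$ defined for the horizon $l$ instead of $T$. In this section, $M_t$ and $C_0$ also refer to that horizon.

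For $t>l$, let $\bar e_t(x)$ be the solution $e\ge0$ of $c_te=B_t(x+e)$, and let $\bar f_t(x)=x+\bar e_t(x)$. The proof of Lemma 2 applies with $H_t=0$. In period $t-l$, the policy finds the least $q_t\in\mathbb R$ for which $N_t=\bar f_t(W_t+q_t)$ satisfies

$$
\mathbb E[B_t(N_t)\mid\mathcal F_{t-l}]=\min_{d\in\mathbb R}\mathbb E[G_t(N_t+d)\mid\mathcal F_{t-l}]. \tag{13}
$$

Let $d_t$ be the least minimizer on the right. The policy orders $Q^r_{t-l}=q_t+d_t$, and in period $t$ it expedites $Q^e_t=\bar e_t(IP^e_t-d_t)$. It is therefore reactive. Moreover, $Y_t=N_t+d_t$ and $c_tQ^e_t=B_t(N_t)$, so

$$
\mathbb E[c_tQ^e_t]=\mathbb E[G_t(Y_t)],\qquad t>l. \tag{14}
$$

**Proposition 2.** *Equation (13) has a least solution, and the orders of the MP policy are integrable.*

The proof is in Appendix B.

**Theorem 2.** *$C^{MP}\le2C^{**}$.*

*Proof of Theorem 2.* Couple the MP policy with a monotone optimal policy as in (7). We first show that

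$$
\mathbb E[c_tz_t]\le\mathbb E[G_t(Y^*_t)],\qquad t>l. \tag{15}
$$

Condition on $\mathcal F_{t-l}$. Put $\tilde N=\tilde Y_t-d_t$ and $V=U_t+d_t$. Then $\tilde N\ge N_t$, $c_tz_t=B_t(\tilde N)$ and $Y^*_t=\tilde N+V$. Define

$$
\phi(v,n)=\big(G_t(n+v)-B_t(n)\big)\mathbf 1\{v>0\}.
$$

For $v>0$,

$$
\phi(v,n)=(G_t-B_t)(n+v)+\big(B_t(n+v)-B_t(n)\big),
$$

and both terms are non-decreasing in $n$. This verifies supermodularity for pairs $v\le0<v'$. For pairs $0<v<v'$, it follows from the convexity of $G_t$, and for $v<v'\le0$ it is trivial.

If $V\le0$, then $G_t(\tilde N+V)\ge B_t(\tilde N+V)\ge B_t(\tilde N)$. So for either sign of $V$,

$$
G_t(Y^*_t)-c_tz_t\ge\phi(V,\tilde N)\ge\phi(V,N_t).
$$

By Lemma 5(c), $V$ and $N_t$ are non-increasing in $D_{t-l},\dots,D_{t-1}$. By (13), $\mathbb E[\phi(v,N_t)\mid\mathcal F_{t-l}]\ge0$ for every constant $v$. Lemma 4 then gives $\mathbb E[\phi(V,N_t)\mid\mathcal F_{t-l}]\ge0$, which proves (15).

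No regular order enters the expedited inventory position before period $l+1$. Hence Lemma 1 holds for the horizon $l$. For $t\le l$, inequality (9) holds with $M_t=M^e_t$ and $U_t\le0$. Thus

$$
\sum_{t\le l}\mathbb E[c_tz_t+M_t]\le\sum_{t\le l}\mathbb E[G_t(Y^*_t)]-C_0. \tag{16}
$$

Let $\Lambda=\sum_{t\le T}\mathbb E[c_tQ^e_t]+\sum_{t\le l}\mathbb E[M_t]$. Lemma 5(b), (15) and (16) give $\Lambda\le C^{**}-C_0$. Lemma 1, (3) and (14) give $C^{MP}=C_0+2\Lambda$. The theorem follows. ∎

On any instance in which the MP policy never places a negative order, it is also within a factor two of optimal in the model of Section 3.

## 7. Limits of the Guarantee

**Proposition 3.** *The supremum of $C^{BP}/C^*$ over all instances is three.*

*Proof of Proposition 3.* Take $l^e=0$, $l=1$, $T=2$ and $W_1=1$. Let $D_1$ be 0 or 1 with equal probability, and let $D_2=1$. Set $c_1=c_2=p_1=1$, $h_1=\delta$ and $h_2=p_2=1/\delta$. Expediting $D_1$ in period 2, and ordering nothing else, costs $(1+\delta)/2$.

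The BP policy does not expedite in period 1. After a regular order $q\le1$, it expedites $(1-q)/(1+\delta)$ if $D_1=1$, and nothing otherwise. Equation (5) reads $q/\delta=(1-q)/(1+\delta)$, so $q=\delta/(1+2\delta)$. Its cost is $\delta/2+3/(2+4\delta)$. Let $\delta\to0$. ∎

Now allow dependent demands, and allow $\mathcal F_t$ to contain information beyond past demands. The BP policy extends to this setting if $B_t$ and $H_t$ are computed conditionally on $\mathcal F_t$.

Call a policy *forecast-based* if, for given costs and lead times, its orders in period $t$ depend only on past orders and demands and on the conditional laws of the demand vector given $\mathcal F_1,\dots,\mathcal F_t$. With one supplier, the dual-balancing policy of Levi et al. (2007) is forecast-based and has guarantee two under arbitrary dependence. With two suppliers, no such result is possible.

**Proposition 4.** *Under arbitrarily dependent demands, (a) the BP policy has no finite guarantee, and (b) no forecast-based policy has a finite guarantee, even for $l=1$.*

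*Proof of Proposition 4.* In both parts, $l^e=0$, $T=3$ and $W_1=0$.

(a) Take $l=2$ and $h_3=1/\delta$, and set all other cost rates to one. The demand vector is $(1,0,0)$ with probability $\delta$, and $(0,0,1)$ otherwise. Only past demands are observed. Ordering one regular unit in period 1 costs $2\delta$.

The BP policy has $Q^e_1\le B_1(0)=\delta$. Put $m=1-Q^e_1$. In period 2, it expedites $m/2$ in the first outcome and nothing in the second. Whatever its regular order $q$, its expected cost in period 3 is at least

$$
(q-m/2)^++(1-\delta)(m-q)^+\ge(1-\delta)m/2\ge(1-\delta)^2/2 .
$$

The cost ratio diverges as $\delta\to0$.

(b) Take $l=1$, $h_t=1$, $c_t=n$ and $p_t=n^3$, with $n\ge2$. The demand vector is $(0,1,0)$ with probability $n^{-2}$, and $(0,0,1)$ otherwise. In model I, the outcome is revealed at the start of period 2. In model II, only past demands are observed. A forecast-based policy orders the same total quantity $x$ in period 1 of both models.

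In model I, waiting for the signal costs $1/n$, while the policy pays at least $(1-n^{-2})x$ for holding. In model II, ordering one regular unit in period 1 costs at most 1. If the policy expedites $e$ in period 2 of that model, it pays at least $ne+n(1-x-e)^+\ge n(1-x)$. In one of the two models, its cost ratio is therefore at least $n/4$. ∎

## 8. Concluding Remarks

We have shown that inventory projection yields a dual-sourcing policy within a factor three of optimal for independent demands with arbitrary time-varying distributions, and within a factor two when regular orders may be negative. The proofs use no steady state. They rest on a hybrid system whose position relative to an optimal policy is monotone in demand.

These are worst-case guarantees for the BP and MP policies. They do not cover the PEIP policy with fixed targets, and we have not compared the policies numerically.

Three questions remain open. The first is whether an equally simple policy attains the factor two with non-negative orders. The second is whether Theorem 1 has a counterpart for positively dependent demands, which the examples of Proposition 4 do not rule out. The third is whether it extends to three or more suppliers, where the lattice argument behind Lemma 3 no longer applies.

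## Appendix A. Proof of Lemma 3

Let $R_t=W_1+Q^r[1,t-l]$, so that $Y_t=R_t-A_t$. In period $t$, use the state and decision

$$
x=(a,r_0,\dots,r_{l-1})=(A_{t-1}+D_{t-1},R_t,\dots,R_{t+l-1}),\qquad v=(a',r_l)=(A_t,R_{t+l}).
$$

The initial state is $(0,W_1,\dots,W_1)$. We require $a'\le a$. If $t+l>T$, we require $r_l=r_{l-1}$. Otherwise we require $r_l\ge r_{l-1}$, unless negative regular orders are allowed. In each case, the feasible pairs $(x,v)$ form a closed convex sublattice of $\mathbb R^{l+3}$.

Set $J_{T+1}=0$ and

$$
F_t(x,v)=c_t(a-a')+G_t(r_0-a')+\mathbb E[J_{t+1}(a'+D_t,r_1,\dots,r_l)],\qquad J_t(x)=\inf_vF_t(x,v).
$$

By induction, $J_t$ is non-negative and convex. It is at most the cost of never ordering, which grows at most linearly in $x$. So $J_t$ and $F_t$ are finite and continuous.

*The infimum is attained.* We have $F_t\ge c_t(a-a')$. If $t+l\le T$, let $m=r_l-a-\mathbb E[D[t,t+l^r]]$. Suppose that the expected quantity expedited in periods $t,\dots,t+l$ is $e\ge0$. The mean net inventory at the end of period $t+l^r$ is then $m+e$. By Jensen's inequality, the cost from period $t$ on is at least

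$$
c_Te+h_{t+l}(m+e)^++p_{t+l}(-m-e)^+\ge\min\{c_T,h_{t+l},p_{t+l}\}\,|m|.
$$

So the minimizers form a non-empty compact set, which is locally bounded in $x$.

*The least minimizer is monotone.* Suppose that $J_{t+1}$ is submodular. A convex function of a difference of two coordinates is submodular, so $F_t$ is submodular. If $v$ and $v'$ are optimal at $x$ and $x'$, then

$$
J_t(x\wedge x')+J_t(x\vee x')\le F_t(x\wedge x',v\wedge v')+F_t(x\vee x',v\vee v')\le J_t(x)+J_t(x').
$$

Thus $J_t$ is submodular. When $x\le x'$, equality holds throughout, so $v\wedge v'$ is optimal at $x$. Taking $x=x'$ and using compactness shows that there is a least minimizer $v_t(x)$. Taking $x\le x'$ then shows that $v_t(x)\le v_t(x')$.

Limits of minimizers are minimizers, so each coordinate of $v_t$ is lower semicontinuous and hence Borel. Because demands are independent, the decisions $v_t$ define an optimal policy. Its cost is finite, so its orders are integrable.

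The next state $(a'+D_t,r_1,\dots,r_l)$ is non-decreasing in $(x,v,D_t)$. By induction, all states and decisions are non-decreasing in past demands. In particular, this holds for $A_t$. ∎

## Appendix B. Proof of Proposition 2

Suppose that $W_t$ is integrable, and take all expectations conditionally on $\mathcal F_{t-l}$. Put $N(q)=\bar f_t(W_t+q)$ and

$$
\chi(q)=\mathbb E[B_t(N(q))]-\min_d\mathbb E[G_t(N(q)+d)].
$$

The minimum is attained because $G_t$ is coercive, and $\chi$ is Lipschitz.

Let $w$ be the value of $W_t$ when $D_{t-l}=\dots=D_{t-1}=0$. All the maps in (4) are 1-Lipschitz, so $|N(q)-\bar f_t(w+q)|\le\sum_{k=t-l}^{t-1}|D_k|$. Choosing $d=-\bar f_t(w+q)$ shows that the minimum is at most the constant

$$
K_t=G_t(0)+\max\{h_t,p_t\}\sum_{k=t-l}^{t-1}\mathbb E|D_k|.
$$

The value $y=\bar f_t(x)$ solves $c_ty-B_t(y)=c_tx$, so it tends to $-\infty$ as $x\to-\infty$. Hence $\chi(q)\to\infty$ as $q\to-\infty$.

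As $q\to\infty$,

$$
0\le c_t\mathbb E[N(q)-W_t-q]=\mathbb E[B_t(N(q))]\le\mathbb E[B_t(W_t+q)]\to0.
$$

Therefore $\chi(q)\to-\min_d\mathbb E[G_t(W_t+d)]$. If this limit is negative, $\chi$ has a root. If it is zero, some $d_0$ has $G_t(W_t+d_0)=0$ almost surely. Then $N(d_0)=W_t+d_0$ and $\chi(d_0)=0$.

The set of roots is closed and bounded below, so it has a least element. The least root and the least minimizer are measurable, since the functions involved are continuous in $(q,d)$ and measurable in the history.

Finally, $\mathbb E[G_t(Y_t)]=\mathbb E[c_tQ^e_t]\le K_t$. So $Y_t$ and $Q^e_t$ are integrable, and hence so are $Q^r_{t-l}=Y_t-Q^e_t-W_t$ and $W_{t+1}$. Induction on $t$ completes the proof. ∎
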